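# Gradient directions and a Lipschitz Lyapunov function for inexact convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a gradient estimate is only known to make an acute angle with the gradient, the distance to the solution set is no longer a Lyapunov function. When there is also an absolute error, neither is the objective. We prove that a substitute always exists in finite dimension. Every closed convex function on $\mathbb R^n$ with a minimizer admits a Lipschitz function, comparable to the distance to the solution set, that falls by at least the length of every step satisfying an angle-type descent condition with parameter $\gamma>0$. The constants depend only on $n$ and $\gamma$. As a consequence, on a smooth convex objective with a minimizer, gradient descent with any relative error level below one and a suitable constant step travels at most a constant times the initial distance plus the accumulated absolute error. Similar bounds hold for perturbed subgradient flows and, with small steps, for biased stochastic gradients. Our constant is triply exponential in $n$, and we show that this is unavoidable for small $\gamma$.

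## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x).$$
The norm is Euclidean. We write $X^*$ for the set of minimizers, $f^*$ for the minimum, and $R=\operatorname{dist}(x^0,X^*)$. The function $f$ is $L$-smooth if its gradient is $L$-Lipschitz.

Following Vasin [1], we consider estimates $g$ of $\nabla f(x)$ that satisfy an angle condition and a growth condition, with $\gamma\in(0,1]$ and $0<\nu\le\rho$:
$$\langle g,\nabla f(x)\rangle\ge\gamma\|g\|\|\nabla f(x)\|,\qquad \nu\|\nabla f(x)\|\le\|g\|\le\rho\|\nabla f(x)\|.\tag{1}$$
We allow an absolute error on top of this:
$$\widetilde\nabla f(x^k)=g^k+e^k,\qquad g^k\text{ satisfies (1) at }x^k,\qquad\|e^k\|\le\delta_k.\tag{2}$$
Model (2) covers the composite error $\|\widetilde\nabla f-\nabla f\|\le\alpha\|\nabla f\|+\delta_k$ for every $\alpha<1$, with $\gamma=\sqrt{1-\alpha^2}$, $\nu=1-\alpha$ and $\rho=1+\alpha$.

Remark 4.2 of [1] observes that under (1) the objective is a Lyapunov function, while $\|x-x^*\|^2$ is not. This loss matters because the distance is Lipschitz, so a perturbation changes it by no more than the size of the perturbation. The classical treatment of absolute errors rests on that property [2]. We ask whether another function can take over the role of the distance.

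Put $S(y)=\{z:f(z)\le f(y)\}$. We call a pair $(x,y)$ a **$\gamma$-descent step** if
$$\operatorname{dist}(x,S(y))\ge\gamma\|x-y\|>0.\tag{3}$$
Short steps along directions satisfying (1) are descent steps (Lemma 5.1). Define
$$C(n,\gamma)=\exp\Big(\big(64n^{3/2}/\gamma\big)^{2^n}\Big).$$

Our main result is Theorem 4.4. For every lower semicontinuous convex, or just quasiconvex, function $f$ with a minimizer, it gives a function $V:\mathbb R^n\to\mathbb R$ such that, with $C=C(n,\gamma)$,
$$V(y)\le V(x)-\|x-y\|\quad\text{for every }\gamma\text{-descent step }(x,y),\tag{4}$$
$$|V(x)-V(y)|\le C\|x-y\|\quad\text{for all }x,y,\tag{5}$$
$$\operatorname{dist}(x,X^*)\le V(x)\le C\operatorname{dist}(x,X^*).\tag{6}$$
We assume no smoothness, error bound, Kurdyka–Łojasiewicz (KL) inequality or boundedness of level sets.

For gradient descent under (2), with $f$ convex and $L$-smooth and with step $h<2\gamma/(L\rho)$, this gives
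$$\operatorname{dist}(x^N,X^*)+\nu h\sum_{k<N}\|\nabla f(x^k)\|=O\Big(R+h\sum_{k<N}\delta_k\Big),$$
where the constant depends only on $n$ and $\gamma-Lh\rho/2$. Section 5 proves this bound and its analogues for nonsmooth flows and proximal steps. Section 6 treats biased stochastic gradients with small steps. Section 7 shows that for $\gamma\le1/800$ the constant in (5) must be triply exponential in $n$.

The closest earlier results are the length bounds for steepest descent curves of quasiconvex functions by Manselli and Pucci [3], and their extensions to self-contracted curves and gradient descent [4, 5, 6]. They concern unperturbed trajectories. The relaxations of self-contractedness in [7] also restrict every point of the curve, whereas our perturbations may point in any direction, including uphill. As far as we know, our perturbed bounds are new even when $\gamma=1$.

Bertsekas and Tsitsiklis [8] prove that gradients tend to zero under general errors, without bounding the iterates. Much of the work on relative noise concerns acceleration and oracle complexity [9, 10]. For composite errors, [11] treats convex problems through a regularized objective. We analyze the unmodified method. Our constants are far too large for practical iteration counts, and we claim no improvement in oracle complexity.

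## 2. Ideas behind the results

If $V$ satisfies (4) and (5), then no closed polygon can consist almost entirely of descent steps. The remaining edges must carry a fixed fraction of its length. Conversely, such an inequality produces $V$ as a supremum over paths. This is the device behind Rockafellar's theorem on cyclic monotonicity [12] and Willems' storage functions [13]. The work lies in proving the inequality.

We first build a potential $\Phi$ that falls along descent steps. Manselli and Pucci [3] use the mean width for this purpose, which is an average of the support function. We use minima of the support function over finitely many sections of a cube of directions. The resulting potential is not Lipschitz along the path, because a tiny uphill move can enlarge the current level set by an arbitrary amount.

The main new step deals with these jumps. Suppose that $\Phi$ has risen by much more than the distance travelled. Then, for all directions in one of the sections, the supporting hyperplanes of the current level set are far away. The recent descent steps cannot have used those directions as normals. That part of the path therefore meets fewer sections, and we can use induction on the number of sections met.

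## 3. Motivation for a new Lyapunov function

The distance cannot be controlled with constants independent of the dimension. Lemma 4.2 of [1] states such a bound under (1). Its proof uses $\|\sum_jv_j\|^2\le2\sum_j\|v_j\|^2$, which fails for more than two terms. The statement fails as well, as a variant of the quadratic path-length example of [6] shows.

Fix $h,L>0$, $\alpha\in(0,1)$ and an integer $T\ge1/(Lh)$. Let
$$f(x)=\frac12\sum_{i=1}^{n-1}\frac{x_i^2}{2^iTh},\qquad x^0=(1,\dots,1,0),\qquad\widetilde\nabla f=\nabla f+\alpha\|\nabla f\|e_n,$$
where $e_n$ is the last coordinate vector. For $2^{i-1}T\le k<2^iT$, gradient descent has $x_i^k=(1-2^{-i}/T)^k\ge1/4$. Each such range of indices contributes at least $1/8$ to $h\sum_k\|\nabla f(x^k)\|$. Since $R=\sqrt{n-1}$, we get
$$h\sum_k\|\nabla f(x^k)\|\ge\frac{\sqrt{n-1}}8R,\qquad\lim_k|x_n^k|\ge\frac{\alpha\sqrt{n-1}}8R.$$
Thus the iterates move far from the minimizer $x^*=0$ nearest to $x^0$, and our constants must depend on $n$.

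The usual alternative to the distance is a reparametrization $\varphi\circ f$ with $\|\nabla(\varphi\circ f)\|\ge1$. The KL inequality provides one, and it was used with the angle condition in [14]. However, some smooth convex functions on the plane fail the KL inequality [15, 16]. Even when it holds, $\varphi\circ f$ need not be Lipschitz. For $f=x_1^2+x_2^4$, the gradient norms on $\{f=c\}$ differ by a factor of at least $c^{-1/4}/2$, so no choice of $\varphi$ works near the minimizer. In general, therefore, $V$ cannot have the same level sets as $f$.

## 4. Lyapunov function

### 4.1. A potential on convex sets

A *$d$-section* is a subset of $[-1,1]^n$ obtained by fixing $n-d$ coordinates. For a $d$-section $F$ and $\varepsilon\in(0,1]$ we define a finite list $\mathcal T(F,\varepsilon)$ of sections, with repetitions allowed.

If $d=0$, the list consists of $F$. If $d\ge1$, put $m=\lceil4\sqrt n/\varepsilon\rceil$. The *slices* of $F$ are the $(d-1)$-sections obtained by fixing one free coordinate at a value $-1+2i/m$ with $1\le i\le m-1$. Denote them by $F_1,\dots,F_J$, where $J=d(m-1)$. The list $\mathcal T(F,\varepsilon)$ consists of $F$ followed by all the lists $\mathcal T(F_j,\varepsilon')$, where $\varepsilon'=\varepsilon/(2J)$.

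With $b=8n^{3/2}$ we have $2J\le b/\varepsilon$ and $b/\varepsilon'\le(b/\varepsilon)^2$. Induction on $d$ gives
$$|\mathcal T(F,\varepsilon)|\le(8n^{3/2}/\varepsilon)^{2^d-1}.\tag{7}$$

Fix a nonempty compact convex subset $U$ of the unit ball. For a nonempty compact convex set $K$, let $H_K(u)=\max_{z\in K}\langle u,z\rangle$. For a section $F$ that meets $U$, define
$$q_F(K,x)=\min_{u\in F\cap U}\big(H_K(u)-\langle u,x\rangle\big).$$
This function is nondecreasing in $K$, concave and Lipschitz in $x$, and nonnegative when $x\in K$. All sums and minima over sections below run over those that meet $U$.

**Lemma 4.1.** *Let $F$ be a $d$-section that meets $U$, with $d\ge1$. If no slice meets $U$, then $F\cap U$ has diameter at most $\varepsilon/2$. Otherwise $q_F-\min_jq_{F_j}$ is $(\varepsilon/2)$-Lipschitz in $x$.*

*Proof.* Let $u,v\in F\cap U$ with $\|u-v\|>\varepsilon/2$. Some free coordinate of $u-v$ exceeds $2/m$ in absolute value. Hence the open segment between $u$ and $v$, which lies in $U$, meets a slice. This proves the first assertion.

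For the second, put $G=U\cap\bigcup_jF_j$ and $\psi(u)=H_K(u)-\langle u,x\rangle$. Then $\min_jq_{F_j}=\min_G\psi$. Both $q_F$ and $\min_G\psi$ are differentiable at almost every $x$. At such a point, the minimizer $u$ of $\psi$ on $F\cap U$ and the minimizer $v$ on $G$ are unique, and the two gradients are $-u$ and $-v$.

Suppose that $\|u-v\|>\varepsilon/2$. Then the open segment between them contains a point $v'\in G$. Since $\psi$ is convex and $\psi(u)\le\psi(v)$, we have $\psi(v')\le\psi(v)$. This contradicts the uniqueness of $v$. So the Lipschitz function $q_F-\min_jq_{F_j}$ has gradient of norm at most $\varepsilon/2$ almost everywhere. ∎

**Lemma 4.2.** *Let $F$ meet $U$ and write $\mathcal T=\mathcal T(F,\varepsilon)$. There are a function $\Phi(K,x)$ and a vector $p$ with $\|p\|\le|\mathcal T|$ such that:*

*(a) $\Phi(K,\cdot)$ is $\varepsilon$-Lipschitz.*

*(b) If $K'\subseteq K$, then for all $x$,*
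$$\Phi(K,x)-\Phi(K',x)\ge q_F(K,x)-q_F(K',x)\ge0.$$

*(c) If $x\in K$, then*
$$0\le q_F(K,x)\le\Phi(K,x)-\langle p,x\rangle\le\sum_{F'\in\mathcal T}q_{F'}(K,x).$$

*Proof.* We use induction on $d$. If $d=0$, or if no slice meets $U$, choose $p\in F\cap U$ and set
$$\Phi(K,x)=q_F(K,x)+\langle p,x\rangle=\min_{u\in F\cap U}\big(H_K(u)-\langle u-p,x\rangle\big).$$
Here $\|u-p\|\le\varepsilon/2$, which gives (a). Properties (b) and (c) are immediate.

Otherwise, take $\Phi_j$ and $p_j$ for the slices that meet $U$, with tolerance $\varepsilon/(2J)$. Set
$$\Phi=q_F-\min_jq_{F_j}+\sum_j\Phi_j,\qquad p=\sum_jp_j.$$
Lemma 4.1 gives (a).

For (b), let $\Delta$ denote the increment from $K'$ to $K$ at a fixed $x$. All $\Delta q_{F_j}$ are nonnegative, so
$$\Delta\min_jq_{F_j}\le\sum_j\Delta q_{F_j}\le\sum_j\Delta\Phi_j.$$
Hence $\Delta\Phi\ge\Delta q_F$.

Property (c) follows from the induction hypothesis and
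$$0\le\min_jq_{F_j}\le\sum_j\big(\Phi_j-\langle p_j,x\rangle\big).\qquad∎$$

### 4.2. Paths with uphill moves

In the rest of this section $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is quasiconvex, so every set $S(y)$ is convex.

Consider a path $x^0,\dots,x^N$ and put $w_k=\|x^{k+1}-x^k\|$. Edge $k$ is a *descent edge* if $(x^k,x^{k+1})$ satisfies (3), and an *error edge* otherwise. Define
$$\ell(s,t)=\sum_{s\le k<t}w_k,\qquad\omega(s,t)=\sum_{\substack{s\le k<t\\ k\text{ an error edge}}}w_k.$$

**Theorem 4.3.** *If $f(x^k)\ge f(x^0)$ for all $k$, then*
$$\ell(0,N)\le C(n,\gamma)\,\omega(0,N).$$
*The same inequality holds for every closed polygon.*

*Proof.* The second assertion follows from the first by starting the polygon at a vertex where $f$ is smallest.

For each descent edge, projecting $x^k$ onto the closure of $S(x^{k+1})$ gives a unit normal $u_k$ with
$$\langle u_k,x^k-z\rangle\ge\gamma w_k\qquad\text{for all }z\in S(x^{k+1}).\tag{8}$$
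Let $U$ be the convex hull of these normals. Put $Q=[-1,1]^n$, $\mathcal T=\mathcal T(Q,\gamma/4)$ and $P=|\mathcal T|$. The list $\mathcal T$ does not depend on the path.

We prove the following by induction on $j$, for all paths that satisfy the hypothesis:
$$U\text{ meets at most }j\text{ members of }\mathcal T\quad\Longrightarrow\quad\ell(0,N)\le(20P/\gamma^2)^j\,\omega(0,N).\tag{9}$$
If $j=0$, then $U$ is empty because $Q\in\mathcal T$. There are no descent edges, and (9) holds.

Now let $j\ge1$ and $U\neq\emptyset$. Put
$$c=(20P/\gamma^2)^{j-1},\qquad B=5Pc/\gamma.$$
Take $\Phi$ from Lemma 4.2 with $F=Q$ and $\varepsilon=\gamma/4$. Define
$$K_k=\operatorname{conv}\{x^i:f(x^i)\le f(x^k)\},\qquad\Phi_k=\Phi(K_k,x^k).$$
Then $x^k\in K_k\subseteq S(x^k)$, and $K_i\subseteq K_k$ whenever $f(x^i)\le f(x^k)$.

Say that an index $t>s$ *closes* $s$ if
$$\Phi_t\le\Phi_s-\frac\gamma2\ell(s,t)+B\,\omega(s,t).\tag{10}$$

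**Claim.** *If $t\ge s$ and no index in $(s,t]$ closes $s$, then $\ell(s,t)\le c\,\omega(s,t)$.*

We prove the claim by strong induction on $t$. It is trivial for $t=s$. For $t>s$, abbreviate
$$\ell=\ell(s,t),\quad\omega=\omega(s,t),\quad\ell'=\ell(s,t-1),\quad w=w_{t-1}.$$
The claim for $t-1$ gives $\ell'\le c\omega$. If edge $t-1$ is an error edge, it also gives $\ell\le c\omega$, because $c\ge1$.

*Step 1: $f(x^t)\ge f(x^s)$.* Suppose otherwise. Then $K_t\subseteq K_s$, so
$$\Delta:=q_Q(K_s,x^s)-q_Q(K_t,x^s)\ge0.$$
We show that $\Delta\ge\gamma\ell-2c\omega$. If edge $t-1$ is an error edge, the right side is nonpositive. If it is a descent edge, (8) gives
$$q_Q(K_t,x^s)\le H_{K_t}(u_{t-1})-\langle u_{t-1},x^{t-1}\rangle+\ell'\le-\gamma w+\ell'.$$
Since $q_Q(K_s,x^s)\ge0$, we get $\Delta\ge\gamma w-\ell'\ge\gamma\ell-2c\omega$.

By (a) and (b),
$$\Phi_t\le\Phi(K_t,x^s)+\frac\gamma4\ell\le\Phi_s-\Delta+\frac\gamma4\ell\le\Phi_s-\frac{3\gamma}4\ell+2c\omega.$$
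Thus $t$ closes $s$, a contradiction.

*Step 2: some $F\in\mathcal T$ that meets $U$ has $q_F(K_t,x^t)>\ell$.* By Step 1, $x^s\in S(x^t)$. If edge $t-1$ is a descent edge, (3) therefore gives $\gamma w\le\|x^{t-1}-x^s\|\le\ell'$. For either type of edge we obtain
$$\ell\le2c\omega/\gamma.$$
Suppose that $q_F(K_t,x^t)\le\ell$ for every $F\in\mathcal T$ that meets $U$. By (c),
$$\Phi_t-\Phi_s\le\langle p,x^t-x^s\rangle+P\ell\le2P\ell.$$
Consequently
$$\Phi_t-\Phi_s+\frac\gamma2\ell\le\frac52P\ell\le B\omega.$$
Again $t$ closes $s$, a contradiction.

*Step 3: the last part of the path meets fewer sections.* Let $r$ be the largest index in $[s,t-1]$ with $f(x^r)\le f(x^t)$. It exists by Step 1. Then
$$f(x^k)\ge f(x^t)\ge f(x^r)\qquad\text{for }r<k\le t,$$
so the path $x^r,\dots,x^t$ satisfies the hypothesis of the theorem.

Let $k\in[r,t-1]$ be a descent edge. We have $K_t\subseteq S(x^{k+1})$, so (8) gives
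$$H_{K_t}(u_k)-\langle u_k,x^t\rangle\le\langle u_k,x^k-x^t\rangle\le\ell.$$
By convexity, $H_{K_t}(u)-\langle u,x^t\rangle\le\ell$ on the convex hull $U'\subseteq U$ of these normals. Hence $U'$ misses the section found in Step 2, and it meets at most $j-1$ members of $\mathcal T$.

Statement (9) for $j-1$ gives $\ell(r,t)\le c\,\omega(r,t)$. The claim for $r$ gives $\ell(s,r)\le c\,\omega(s,r)$. Adding them proves the claim.

We now finish the proof of (9). Start from index $0$ and repeatedly move to the first index that closes the current one. This stops at an index $s$ that no index closes. Summing (10) gives
$$\Phi_s\le\Phi_0-\frac\gamma2\ell(0,s)+B\,\omega(0,s).$$
On the other hand $K_0\subseteq K_s$, so (a) and (b) give $\Phi_s\ge\Phi_0-\frac\gamma4\ell(0,s)$. Therefore
$$\ell(0,s)\le\frac{4B}\gamma\,\omega(0,s)=\frac{20P}{\gamma^2}\,c\,\omega(0,s).$$
The claim gives $\ell(s,N)\le c\,\omega(s,N)$. This proves (9).

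Finally, take $j=P$ and put $\beta=32n^{3/2}/\gamma$. By (7), $P\le\beta^{2^n-1}$, so
$$P\ln(20P/\gamma^2)\le\beta^{2^n-1}(2^n+1)\ln\beta\le(2\beta)^{2^n}=\ln C(n,\gamma).\qquad∎$$

### 4.3. Construction of the function

**Theorem 4.4.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and quasiconvex. Let $\gamma\in(0,1]$ and $C=C(n,\gamma)$. There is a function $V:\mathbb R^n\to\mathbb R$ that satisfies (4) and (5). If $X^*\ne\emptyset$, it can be chosen to satisfy (6) as well.*

*Proof.* Define the *score* of a path as the length of its descent edges minus $C$ times the length of its error edges. Put $Z=X^*$ if this set is nonempty, and $Z=\{0\}$ otherwise. Let $V(x)$ be the supremum of the scores of finite paths from $x$ to $Z$.

Suppose first that $X^*\ne\emptyset$. This set is closed and convex. Let $z$ be the projection of $x$ onto it. Prepending $z$ to any path from $x$ gives a path to which Theorem 4.3 applies. Hence the original path has score at most $C\|x-z\|$. If $x\notin X^*$, then $(x,z)$ is a descent step, so $V(x)\ge\|x-z\|$. If $x\in X^*$, the path with no edges gives $V(x)\ge0$. This proves (6).

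If $X^*=\emptyset$, close a path from $x$ to $0$ by the edge from $0$ to $x$. Theorem 4.3 gives $V(x)\le C\|x\|$. So $V$ is finite in both cases.

Prepending $x$ to a path from $y$ changes its score by at least $-C\|x-y\|$, which proves (5). If $(x,y)$ is a descent step, the change is $+\|x-y\|$, which proves (4). ∎

**Remark 4.1.** Let $f$ be convex and differentiable. At almost every $x\notin X^*$,
$$1\le\|\nabla V(x)\|\le C(n,\gamma),\qquad\angle\big(\nabla V(x),\nabla f(x)\big)\le\arcsin\gamma.$$
Indeed, let $v$ be a unit vector with $\langle v,\nabla f(x)\rangle\ge\gamma\|\nabla f(x)\|$. By Lemma 5.1(ii) below, $(x+\tau v,x)$ is a descent step for every $\tau>0$. Thus $\langle\nabla V(x),v\rangle\ge1$ for all such $v$, which gives the lower bound and the angle bound. The upper bound is (5).

So the gradient directions of any such $f$ are, up to an arbitrarily small angle, those of a function whose gradient norm is bounded above and below. Section 3 shows that this is false for angle zero.

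## 5. Gradient descent and gradient flow

We consider the classical method
$$x^{k+1}=x^k-h\widetilde\nabla f(x^k).\tag{11}$$

**Lemma 5.1.** *Let $f$ be convex.*

*(i) Suppose that $f$ is $L$-smooth, that $g\ne0$ satisfies (1) at $x$, and that $h>0$ and $\sigma=\gamma-Lh\rho/2>0$. Then $(x,x-hg)$ is a $\sigma$-descent step.*

*(ii) Suppose that $g\in\partial f(y)$ and $v$ are nonzero, with $\langle v,g\rangle\ge\gamma\|v\|\|g\|$. Then $(y+v,y)$ is a $\gamma$-descent step.*

*Proof.* (i) Put $y=x-hg$. By (1), $\nabla f(x)\neq0$. Smoothness gives
$$f(x)-f(y)\ge h\langle\nabla f(x),g\rangle-\frac{Lh^2}2\|g\|^2\ge\sigma\|\nabla f(x)\|\|x-y\|.$$
For $z\in S(y)$, convexity gives $\|\nabla f(x)\|\|x-z\|\ge f(x)-f(y)$. Hence $\|x-z\|\ge\sigma\|x-y\|$.

(ii) The set $S(y)$ lies in the half-space $\{z:\langle g,z-y\rangle\le0\}$. The distance from $y+v$ to this half-space is at least $\gamma\|v\|$. ∎

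**Theorem 5.2.** *Let $f$ be convex and $L$-smooth with $X^*\ne\emptyset$. Assume (2) and $0<h<2\gamma/(L\rho)$. Put*
$$C=C(n,\gamma-Lh\rho/2),\qquad R_N=R+h\sum_{k<N}\delta_k.$$
*Then for every $N\geq1$ the method (11) satisfies*
$$\operatorname{dist}(x^N,X^*)+h\sum_{k<N}\|g^k\|\le CR_N,\qquad\frac1N\sum_{k<N}\big(f(x^k)-f^*\big)\le\frac{C^2R_N^2}{\nu hN}.$$
*If $\sum_k\delta_k<\infty$, the iterates have finite length and converge to a minimizer.*

*Proof.* Take $V$ from Theorem 4.4 with parameter $\gamma-Lh\rho/2$. By (5), Lemma 5.1(i) and (4),
$$V(x^{k+1})\le V(x^k-hg^k)+Ch\delta_k\le V(x^k)-h\|g^k\|+Ch\delta_k.$$
This also holds when $g^k=0$. Summing and using (6) gives the first bound.

For $k<N$, convexity gives
$$f(x^k)-f^*\le\|\nabla f(x^k)\|\operatorname{dist}(x^k,X^*)\le\nu^{-1}\|g^k\|\,CR_N.$$
Summing gives the second bound.

If the $\delta_k$ are summable, so are the step lengths, which are at most $h\|g^k\|+h\delta_k$. Also $\nabla f(x^k)\to0$, so the limit is a minimizer. ∎

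**Remark 5.1.** Let $\delta_k=\delta>0$ and $h=\gamma/(L\rho)$. Up to constants depending on $n,\gamma,\nu,\rho$, the average gradient norm is $O(LR/N+\delta)$ for all $N$. The average objective gap is $O(LR^2/N)$ as long as $N\le R/(h\delta)$.

**Theorem 5.3.** *Let $f$ be proper, lower semicontinuous and convex, with $X^*\ne\emptyset$, and let $C=C(n,\gamma)$. Call $v$ admissible at $y$ if $v=0$, or if $\langle v,g\rangle\ge\gamma\|v\|\|g\|$ for some nonzero $g\in\partial f(y)$.*

*(i) If $x^{k+1}=x^k-v^k+e^k$ with $v^k$ admissible at $x^{k+1}$, then*
$$\operatorname{dist}(x^N,X^*)+\sum_{k<N}\|v^k\|\le C\Big(R+\sum_{k<N}\|e^k\|\Big).$$

*(ii) Let $x(\cdot)$ be absolutely continuous on $[0,T]$, with $x(0)=x^0$ and $\dot x=-v+e$. Suppose that $v$ and $e$ are integrable and that $v(t)$ is admissible at $x(t)$ for almost every $t$. Then*
$$\operatorname{dist}(x(T),X^*)+\int_0^T\|v\|\,dt\le C\Big(R+\int_0^T\|e\|\,dt\Big).$$

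*Proof.* By Lemma 5.1(ii), $V(y+v)\ge V(y)+\|v\|$ whenever $v$ is admissible at $y$.

In (i) this gives
$$V(x^{k+1})+\|v^k\|\le V(x^k+e^k)\le V(x^k)+C\|e^k\|.$$
We sum and use (6).

In (ii), $V\circ x$ is absolutely continuous by (5). For almost every $t$, as $\tau\downarrow0$,
$$x(t-\tau)=x(t)+\tau v(t)-\tau e(t)+o(\tau).$$
Hence
$$V(x(t-\tau))\ge V(x(t))+\tau\|v(t)\|-C\tau\|e(t)\|-o(\tau).$$
Thus $(V\circ x)'\le-\|v\|+C\|e\|$ almost everywhere. We integrate and use (6). ∎

**Remark 5.2.** Part (i) covers the proximal point method with arbitrary step sizes and with both relative and absolute errors. Part (ii) with $\gamma=1$ shows that absolutely continuous solutions of $\dot x+\partial f(x)\ni e$ satisfy
$$\int_0^T\|\dot x\|\,dt\le\big(C(n,1)+1\big)\Big(R+\int_0^T\|e\|\,dt\Big).$$
For convex objectives, this extends the length bound of [3] to forced flows, with a larger constant that is still independent of $f$ and $T$.

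## 6. Stochastic optimization

A mini-batch gradient may point uphill, so we now place the relative error bound only on its bias. Let $x^0$ and the steps $h_k>0$ be deterministic, and let
$$x^{k+1}=x^k-h_k\big(\nabla f(x^k)+b^k+\xi^k\big).$$
Here $b^k$ and $\xi^k$ are $\mathcal F_{k+1}$-measurable for a filtration $(\mathcal F_k)$. We assume
$$\|b^k\|\le\alpha\|\nabla f(x^k)\|+\delta,\qquad\mathbb E[\xi^k\mid\mathcal F_k]=0,\qquad\mathbb E[\|\xi^k\|^2\mid\mathcal F_k]\le\kappa\|\nabla f(x^k)\|^2+s^2.\tag{12}$$
This is essentially the model of Ajalloeian and Stich [17].

**Theorem 6.1.** *Let $f$ be convex and $L$-smooth with $X^*\ne\emptyset$, and assume (12) with $0\le\alpha<1$. There are $\eta>0$ and $A$, depending only on $n$ and $\alpha$, with the following property. If*
$$h_k\le h\le\frac{\eta^3}{2L(1+\kappa)},\qquad\sum_kh_k=\infty,$$
*then for every $N$, with $t_N=\sum_{k<N}h_k$,*
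$$\mathbb E\operatorname{dist}(x^N,X^*)+\sum_{k<N}h_k\,\mathbb E\|\nabla f(x^k)\|\le A\Big(R+\big(t_N+L^{-1}\big)\big(\delta+s\sqrt{Lh}\big)\Big).$$

*Proof.* Take $V$ from Theorem 4.4 with parameter $(1-\alpha)/2$, and let $C$ be its constant. Put
$$\eta=\frac{1-\alpha}{32C},\qquad\zeta=\delta+s\sqrt{2Lh/\eta}.$$
Since $Lh\le\eta/2$, we can split the indices into consecutive blocks whose step sums $T$ satisfy $\eta/2\le LT\le\eta$. Then
$$\sqrt{hT}\le T\sqrt{2Lh/\eta},\qquad\sqrt{\kappa hT}\le\eta T.$$

Consider one block and renumber its iterates as $x=x^0,\dots,x^m$. We condition on the history at its start and write $\|\cdot\|_{L^2}$ for the conditional $L^2$ norm. Put
$$a=\|\nabla f(x)\|,\qquad D=\max_{j\le m}\|x^j-x\|_{L^2}.$$
The quantity $D$ is finite by (12) and smoothness.

Let $\bar b^i$ be the projection of $b^i$ onto the ball of radius $\alpha a$ about the origin. Then $\|b^i-\bar b^i\|\le L\|x^i-x\|+\delta$. Define $r^j$ by
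$$x^j=x-\sum_{i<j}h_i\big(\nabla f(x)+\bar b^i\big)+r^j.$$
Smoothness and the orthogonality of martingale differences give
$$\|r^j\|_{L^2}\le T(2LD+\delta)+\sqrt{hT}\big(\sqrt\kappa\,(a+LD)+s\big)\le3\eta D+\eta Ta+T\zeta.$$
Thus $D\le2Ta+3\eta D+\eta Ta+T\zeta$. Since $\eta\le1/6$, we obtain
$$D\le5Ta+2T\zeta,\qquad\|r^m\|_{L^2}\le16\eta Ta+2T\zeta,\qquad\mathbb E\|\nabla f(x^j)\|\le a+LD\le2a+\zeta.\tag{13}$$

The point $y=x^m-r^m$ has the form $x-T(\nabla f(x)+\bar b)$ with $\|\bar b\|\le\alpha a$. The direction $\nabla f(x)+\bar b$ satisfies (1) with $\gamma=\nu=1-\alpha$ and $\rho=2$. Since $LT\le(1-\alpha)/2$, Lemma 5.1(i) gives $V(y)\le V(x)-(1-\alpha)Ta$. This also holds if $a=0$. By (5) and (13),
$$\mathbb EV(x^m)\le V(x)-\frac{1-\alpha}2Ta+2CT\zeta.\tag{14}$$

Return to the original numbering. Consider the blocks up to and including the one that contains index $N$. Let $T_i$ and $a_i$ be their step sums and initial gradient norms. Their total step sum $\bar t$ is at most $t_N+1/L$. Put $\Sigma=CR+2C\bar t\zeta$.

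By (14) and (6), $\mathbb EV\le\Sigma$ at the start of each of these blocks, and
$$\sum_iT_i\,\mathbb Ea_i\le\frac{2\Sigma}{1-\alpha}.$$
By (13) and (6), the left side in the theorem is at most
$$\Sigma+7\sum_iT_i\,\mathbb Ea_i+3\bar t\zeta\le\frac{17\Sigma}{1-\alpha}.$$
This has the required form. ∎

**Remark 6.1.** Let $\delta=s=0$, $h_k\to0$ and $\sum_kh_k=\infty$. Then, for every $\alpha<1$ and every $\kappa$, the iterates almost surely have finite length and converge to a minimizer. To see this, apply Theorem 6.1 conditionally from an index after which the steps are small enough, and use
$$\mathbb E\big[\|x^{k+1}-x^k\|\mid\mathcal F_k\big]\le(2+\sqrt\kappa)\,h_k\|\nabla f(x^k)\|.$$
The gradient vanishes at the limit because $\sum_kh_k\|\nabla f(x^k)\|<\infty$ while $\sum_kh_k=\infty$.

**Remark 6.2.** Let $\delta=0$ and $s>0$. For large $N$, a constant step of order $N^{-2/3}$ satisfies the restriction in Theorem 6.1. The average expected gradient norm is then $O(N^{-1/3})$. The bound for general smooth objectives in [17] gives $O(N^{-1/4})$, with constants that do not depend on $n$.

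## 7. Lower bound for the constant

Let $e$ be the first coordinate vector. A *chain* in $\mathbb R^d$ is a sequence of pairs $(x_t,u_t)$, $0\le t\le N$, such that $\langle u_t,e\rangle=1$ and the numbers $a(t,t')=\langle u_t,x_t-x_{t'}\rangle$ satisfy
$$a(t,t+1)=1,\qquad a(t,t')\ge2\quad\text{for }t'\ge t+2.$$

**Lemma 7.1.** *For all integers $d,m\ge1$ there are a chain in $\mathbb R^d$ and a number $D\ge40m$ such that*
$$\|u_t\|\le2,\qquad\|x_{t+1}-x_t\|\le64m,\qquad\|x_t\|\le D,\qquad20mN\ge D\,m^{2^{d-1}}.$$

*Proof.* We first show how to lift a chain by one dimension. Each edge is replaced by one pass along a parabola in the new coordinate.

Fix an integer $M\ge1$ and a number $\beta>0$. The new indices are $(t,j)$ with $0\le t<N$ and $-1\le j\le M$, ordered lexicographically. Put $j_+=\max(j,0)$. Let $z=j_+$ for even $t$, and $z=M-j_+$ for odd $t$. Define
$$y_{t,j}=x_t+\frac{j_+}M(x_{t+1}-x_t+e),$$
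$$\hat x_{t,j}=\big(2y_{t,j}+(\mathbf 1_{j=-1}-z^2)e,\ \beta z\big),\qquad\hat u_{t,j}=(u_t,\ 2z/\beta).$$
Note that $\langle u_t,y_{t,j}\rangle=\langle u_t,x_t\rangle$. For a later index $(t',j')$, with corresponding value $z'$, we therefore have
$$\hat a:=\langle\hat u_{t,j},\hat x_{t,j}-\hat x_{t',j'}\rangle=2\langle u_t,x_t-y_{t',j'}\rangle+(z-z')^2+\mathbf 1_{j=-1}-\mathbf 1_{j'=-1}.$$
For $t'>t$ and $\lambda=j'_+/M$,
$$\langle u_t,x_t-y_{t',j'}\rangle=(1-\lambda)a(t,t')+\lambda\big(a(t,t'+1)-1\big)\ge1.$$
There are four cases.

- If $t'=t$, then $\hat a=(j'_+-j_+)^2+\mathbf 1_{j=-1}$.
- If $t'>t$ and $j'\ge0$, then $\hat a\ge2$.
- If $t'=t+1$ and $j'=-1$, then $\hat a=1+(M-j_+)^2+\mathbf 1_{j=-1}$.
- If $t'\ge t+2$ and $j'=-1$, then $\hat a\ge3$.

So $\hat a=1$ for consecutive indices and $\hat a\ge2$ otherwise. The lift is a chain.

Let $w$ be the largest edge length of the original chain and $r$ the largest norm of its points. In the lift, the edges into and out of an index $(t,-1)$ have length $1$. Hence the corresponding quantities satisfy
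$$\hat N\ge MN,\qquad\hat w\le\frac{2(w+1)}M+2M-1+\beta,\qquad\hat r\le2(r+1)+M^2+\beta M.\tag{15}$$

For $1\le i\le d$, put $M_i=8m^{2^{d-i}}$ and $\beta_i=2^{d-i+1}M_i$. Then $\beta_i\ge2M_i$, and $4\beta_{i-1}=\beta_iM_i$ for $i\geq2$.

Start in $\mathbb R$ with $x_t=-t$ and $u_t=1$ for $0\le t\le M_1$. Lift with $(M_i,\beta_i)$ for $i=2,\dots,d$. Induction with (15) gives
$$w_i\le4\beta_i,\qquad r_i\le2r_{i-1}+8\beta_{i-1}\le2r_{i-1}+8\beta_1.$$
Thus $w_d\le64m$, and $r_d\le9\cdot2^{d-1}\beta_1\le D:=5\cdot4^dM_1$.

For $i\ge2$, the $i$-th coordinate of each normal lies in $[0,2^{i-d}]$. So $\|u_t\|^2\le1+4/3<4$. Finally,
$$N\ge M_1\cdots M_d=M_18^{d-1}m^{2^{d-1}-1},$$
which gives the last inequality of the lemma. ∎

**Theorem 7.2.** *Let $n\ge2$, let $m\ge1$ be an integer, and let $0<\gamma\le1/(400m)$. There is a convex function $f:\mathbb R^n\to\mathbb R$ with a unique minimizer such that every $V$ satisfying (4) has Lipschitz constant at least*
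$$\tfrac12\exp\big(m^{2^{n-2}}\big).$$

*Proof.* Take the chain of Lemma 7.1 with $d=n-1$. Put $\theta=40m/D\le1$ and
$$y_t=(1+\theta)^t\,(x_t/D,\ 1),\qquad v_t=\big(u_t,\ -\langle u_t,x_{t+1}\rangle/D\big),$$
where $v_t$ is defined for $t<N$. Then $\|v_t\|\le3$ and
$$\langle v_t,y_t\rangle=\frac{(1+\theta)^t}D,\qquad\langle v_t,y_{t'}\rangle\le0\ \ (t'>t),\qquad\|y_{t+1}-y_t\|\le\frac{121m(1+\theta)^t}D.$$
So the distance from $y_t$ to the half-space $\{\langle v_t,\cdot\rangle\le0\}$ is at least $\|y_{t+1}-y_t\|/(363m)$.

For $\varepsilon\in(0,1)$, let
$$f(y)=\max\Big\{\varepsilon^N\|y\|,\ \max_{t<N}\varepsilon^t\langle v_t,y\rangle\Big\}.$$
Its unique minimizer is $0$. As $\varepsilon\to0$ with the chain fixed, $f(y_{t+1})=O(\varepsilon^{t+1})$. Therefore $S(y_{t+1})\subseteq\{\langle v_t,\cdot\rangle\le O(\varepsilon)\}$.

For small $\varepsilon$, every pair $(y_t,y_{t+1})$ is thus a $\gamma$-descent step, and so is $(y_N,0)$. By (4),
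$$V(y_0)-V(0)\ge\|y_N\|\ge(1+\theta)^N\ge\exp(\theta N/2)\ge\exp\big(m^{2^{n-2}}\big).$$
Since $\|y_0\|\le\sqrt2$, the result follows. ∎

**Remark 7.1.** Fix $\gamma\le1/800$, and let $C_n^*$ be the best Lipschitz constant in Theorem 4.4 that is valid for all $f$ on $\mathbb R^n$. Theorems 4.4 and 7.2 give
$$\ln\ln\ln C_n^*=n\ln2+O(\ln\ln n).$$
We have not determined the order of the constant for $\gamma$ near $1$. We also do not know whether Theorem 6.1 holds under a step restriction that is independent of $n$.

## References

[1] A. Vasin, *Gradient directions and relative inexactness in optimization and machine learning*, arXiv:2407.00667.

[2] P. L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001.

[3] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata 38 (1991).

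[4] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, arXiv:1211.3227.

[5] E. Stepanov and Y. Teplitskaya, *Self-contracted curves have finite length*, arXiv:1707.04922.

[6] C. Gupta, S. Balakrishnan and A. Ramdas, *Path length bounds for gradient descent and flow*, arXiv:1908.01089.

[7] A. Daniilidis, R. Deville and E. Durand-Cartagena, *Metric and geometric relaxations of self-contracted curves*, arXiv:1802.09637.

[8] D. P. Bertsekas and J. N. Tsitsiklis, *Gradient convergence in gradient methods with errors*, SIAM J. Optim. 10 (2000).

[9] N. Kornilov, E. Gorbunov, M. Alkousa, F. Stonyakin, P. Dvurechensky and A. Gasnikov, *Intermediate gradient methods with relative inexactness*, arXiv:2310.00506.

[10] A. Vasin and A. Gasnikov, *Applying potential theory to lower bounds for gradient methods with a relative error oracle*, arXiv:2611.38643.

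[11] A. Vasin, A. Tyurin and A. Gasnikov, *Adaptive first-order methods with composite gradient error*, arXiv:2610.24863.

[12] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. 17 (1966).

[13] J. C. Willems, *Dissipative dynamical systems, Part I: General theory*, Arch. Ration. Mech. Anal. 45 (1972).

[14] P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16 (2005).

[15] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, *Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc. 362 (2010).

[16] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.

[17] A. Ajalloeian and S. U. Stich, *On the convergence of SGD with biased gradients*, arXiv:2008.00051.
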